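# First-Order Contraction of Reverse Diffusions with Excess Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The reverse SDE of a diffusion model contracts the relative Fisher divergence at a rate that does not depend on the data. We ask what remains of this when the sampler injects $\lambda$ times as much noise. First, we classify the $\Phi$-Fisher divergences that still contract for all data: this happens if and only if $\lambda\ge1$ and an explicit one-dimensional Hardy inequality holds. For the divergence of order $\alpha$, the inequality describes the disc $(\alpha-2)^2+(\alpha/\lambda-1)^2\le1$. The ordinary Fisher divergence lies outside this disc for every $\lambda>1$. It still contracts when the initial log-density ratio oscillates by at most $4\pi/\sqrt{\lambda-1}$, and this constant is optimal. In the critically damped model, no $\lambda\ne1$ works. Second, we quantify the failure beyond the threshold. With $L$-Lipschitz scores, the worst-case amplification of the time-integrated Fisher divergence is of order $L^{\lambda-1}$ in every dimension.

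## 1 Introduction

A diffusion model prescribes a path of marginals $q_t$ from noise to data, and many samplers follow that path. They form a family indexed by a noise level $\lambda\ge0$. The probability-flow ODE is $\lambda=0$ and the reverse SDE is $\lambda=1$. Larger values arise in the continuous limit when Langevin correctors or strong "churn" are added (Song et al., 2021; Karras et al., 2022).

Suppose the sampler starts from a wrong law $p_0$, and let $p_t$ be its law at time $t$. Chen, Jiang and Wang (2026) measure the mismatch by the *relative Fisher divergence*
$$\mathcal F(p\|q)=\mathbb E_p\Big\|\nabla\log\frac pq\Big\|^2 .$$
They show that the reverse SDE contracts it by the factor $e^{-2mt}$ for arbitrary data, where $m$ is the strong convexity constant of the forward potential. The ODE only transports the mismatch.

We ask whether this contraction is a property of noise or a property of exact time reversal. One might expect more noise to help: relative entropy dissipates at the rate $\lambda\mathcal F$, and for standard Gaussian data the Fisher divergence contracts $\lambda$ times faster. In fact the guarantee for $\mathcal F$ is lost at every $\lambda\neq1$. Other first-order guarantees take its place when $\lambda>1$, and we determine all of them among the $\Phi$-Fisher divergences. Table 1 shows the answer for
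$$\mathcal F_\alpha(p\|q)=\mathbb E_q\Big[\Big(\frac pq\Big)^{\alpha}\Big\|\nabla\log\frac pq\Big\|^2\Big],\qquad \mathcal F_1=\mathcal F .$$

| Noise level $\lambda$ | Orders $\alpha$ that contract from every start | Largest oscillation of $\log(p_0/q_0)$ that guarantees contraction of $\mathcal F$ |
|---|---|---|
| $<1$ | none | $0$ |
| $1$ | $[1,2]$ | $\infty$ |
| $2$ | $[2-2/\sqrt5,\ 2+2/\sqrt5]$ | $4\pi$ |
| $3$ | $[6/5,\ 3]$ | $4\pi/\sqrt2$ |
| $7$ | $[7/5,\ 14/5]$ | $4\pi/\sqrt6$ |
| $\to\infty$ | $\to\{2\}$ | $\to0$ |

*Table 1: Contraction at rate $2m$ for all data. Every entry is exact.*

**Why data-free guarantees?** The usual argument that noise corrects errors goes through a log-Sobolev inequality for $q_t$. Its constant can be exponentially bad for multimodal data. Fisher contraction avoids this constant, so it matters which samplers retain it.

### 1.1 Related work

**Choice of the noise level.** Cao et al. (2023) compare the extremes $\lambda=0$ and $\lambda\to\infty$ under small score errors. Schaeffer, Rosa and Valle (2025) prove KL bounds that, for exact scores and under log-Sobolev inequalities, improve as $\lambda$ grows. F. Chen et al. (2026) use $\lambda<1$ to trade score robustness for query complexity. Strasman et al. (2026) prove forgetting for the reverse SDE in weighted total variation. These are all zeroth-order statements.

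**Fisher-divergence contraction.** Balasubramanian et al. (2022) proposed $\mathcal F$ as a stationarity measure. Wibisono (2025) computed its derivative along isotropic Fokker–Planck channels. He showed that it is monotone along the reverse Gaussian channel and can increase along the forward one. Chen, Jiang and Wang (2026, Theorems 3.2 and 3.4) give exponential contraction for the overdamped and underdamped reverse SDEs. These last two papers are the closest to ours. At $\lambda=1$, our criterion reduces to the classical concavity condition on $1/\Phi''$ (Bakry and Émery, 1985; Arnold et al., 2001; Chafaï, 2004). To our knowledge, the case $\lambda>1$ has not been studied.

**Methods.** Adding an exact divergence to a dissipation integral is the systematic integration by parts of Jüngel and Matthes (2006). Testing dissipation on singular power profiles follows Laugesen (2005). Our second result uses coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006; Altschuler and Chewi, 2023), followed by a self-improvement step in the spirit of Gehring (1973).

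### 1.2 Contributions and paper organization

**A necessary and sufficient criterion.** Theorem 3.2 reduces contraction for all data, in all dimensions, to a Hardy inequality on an interval. Corollary 3.4 solves it for $\mathcal F_\alpha$. Proposition 3.6 shows that the underdamped model tolerates no change of the noise level.

**The size of the failure.** Theorems 4.1 and 4.2 give matching upper and lower bounds of order $L^{\lambda-1}$ on the amplification of the integrated Fisher divergence. The bound obtained from the known derivative formula is exponential in $L$.

**Organization.** Section 2 sets up the samplers. Sections 3 and 4 state the two groups of results. Appendices A–C contain the proofs for Sections 2–4. Scores are exact and time is continuous throughout.

## 2 Setting: a family of reverse diffusions and of first-order criteria

**Overdamped model.** The forward process is $dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dW_s$ on $\mathbb R^d$, with data law $\rho_0$ and marginals $\rho_s$. The Ornstein–Uhlenbeck (OU) model has $U(x)=\|x\|^2/2$. Put $q_t=\rho_{T-t}$ and $u_t=\nabla\log q_t$. The sampler with noise level $\lambda$ is
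$$dY_t=\big[\nabla U(Y_t)+(1+\lambda)u_t(Y_t)\big]dt+\sqrt{2\lambda}\,dW_t,\qquad 0\le t<T. \tag{2.1}$$
We write $p_t$ for its law, $h_t=p_t/q_t$, and $\varepsilon=\lambda-1$.

**Assumption 2.1 (Forward potential).** $U$ is smooth, its derivatives of order at least two are bounded, and $\nabla^2U\succeq mI_d$ with $m>0$.

**Assumption 2.2 (Qualitative regularity).** $\rho_0$ has a finite second moment. For each $t_1<T$, every spatial derivative of $u_t$ of order at least one is bounded on $[0,t_1]\times\mathbb R^d$.

Both assumptions are in force throughout. No constant below depends on the bounds in Assumption 2.2. In the OU model it holds for all compactly supported data, because the derivatives of $u_t$ are given by posterior cumulants.

**Lemma 2.3 (Evolution of the density ratio).** *With $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $\mathcal A_t=\Delta+u_t\cdot\nabla$,*
$$\partial_th_t=\mathcal Lh_t+\varepsilon\,\mathcal A_th_t. \tag{2.2}$$

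The data therefore drop out of the equation exactly when $\lambda=1$.

### 2.1 Divergences and their dissipation

Let $g_t=\nabla\log h_t$ and $\mathcal F(t)=\mathcal F(p_t\|q_t)$. Applied to (2.1), Lemmas 1 and 2 of Wibisono (2025) read
$$\frac d{dt}\mathrm{KL}(p_t\|q_t)=-\lambda\mathcal F(t), \tag{2.3}$$
$$\mathcal F'(t)=-2\lambda\int p_t\|\nabla g_t\|_{\mathrm F}^2-2\int p_t\,g_t^\top\big(\nabla^2U-\varepsilon\nabla^2\log q_t\big)g_t. \tag{2.4}$$
For $\lambda>1$, the last term contains $\nabla^2\log q_t$, which has no upper bound uniform in the data. We will use an identity in which this Hessian does not appear.

Let $\Phi$ be smooth on $(0,\infty)$ with $w:=\Phi''>0$, and set $a:=w'/w$. The *$\Phi$-Fisher divergence* is
$$\mathcal F_\Phi(p\|q)=\int q\,w(h)\|\nabla h\|^2,\qquad h=p/q .$$
The weight $w(h)=h^{\alpha-2}$ gives $\mathcal F_\alpha$. Inside integrals over space, $w$, $a$ and $a'$ are evaluated at $h$.

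**Proposition 2.4 (Dissipation identity).** *For a pair $(q,h)$, put $\Gamma=\|\nabla h\|^2$, $S=\nabla^2h$, $B=\Delta h+\nabla\log q\cdot\nabla h$, and*
$$\mathcal R(q,h)=\int q\,w\Big[2\|S\|_{\mathrm F}^2+4a\,\nabla h^\top S\nabla h+(a^2+a')\Gamma^2+\varepsilon B(2B+a\Gamma)\Big]. \tag{2.5}$$
*If $\log h_0$ and all its derivatives are bounded, then*
$$\frac d{dt}\mathcal F_\Phi(p_t\|q_t)=-2\int q_t\,w\,\nabla h_t^\top\nabla^2U\,\nabla h_t-\mathcal R(q_t,h_t). \tag{2.6}$$

## 3 Exponential contraction: the exact criterion

The first term of (2.6) supplies the rate $2m$, so the question is when $\mathcal R$ is nonnegative. The answer involves the function
$$V=(\lambda^2+1)\,a^2+2(\lambda-2)\,a' .$$

**Definition 3.1.** Let $J\subset(0,\infty)$ be an open interval containing $1$. The pair $(\Phi,\lambda)$ is *admissible on $J$* if $\lambda\ge1$ and
$$\int_JV\phi^2\le16(\lambda-1)\int_J(\phi')^2\qquad\text{for all }\phi\in C_c^\infty(J). \tag{3.1}$$

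**Theorem 3.2 (Contraction criterion).**

*(i) Suppose $(\Phi,\lambda)$ is admissible on $J$. For every $d$, $U$, $T$ and $\rho_0$, and every $p_0$ such that $h_0$ takes values in $\bar J$,*
$$\mathcal F_\Phi(p_t\|q_t)\le e^{-2mt}\,\mathcal F_\Phi(p_0\|q_0),\qquad 0\le t<T. \tag{3.2}$$

*(ii) Suppose it is not admissible, and take the OU model in any dimension. For every $T$, there are $\rho_0$ and $p_0$, with $h_0$ valued in $J$, for which (3.2) fails. If $T$ may also be chosen, then for every $K$ one can arrange $\mathcal F_\Phi(p_t\|q_t)>e^{Kt}\mathcal F_\Phi(p_0\|q_0)$ at some $t$.*

**Remark 3.3 (Reading the criterion).** Taking $J=(0,\infty)$ allows every initialization. At $\lambda=1$ we have $V=2w\,(1/w)''$, so (3.1) says that $1/\Phi''$ is concave. For $\lambda>1$ the condition is no longer pointwise, and the length of $J$ matters. Dividing (3.1) by $\lambda^2$ shows that only quadratic $\Phi$ is admissible for all $\lambda\ge1$.

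**Corollary 3.4 (The disc and the oscillation threshold).** *Let $\alpha\in\mathbb R$ and $\ell\in(0,\infty]$. Inequality (3.2) holds for $\mathcal F_\alpha$, for all $U$, all data and all $p_0$ with $\sup\log h_0-\inf\log h_0\le\ell$, if and only if*
$$\lambda\ge1\qquad\text{and}\qquad(\alpha-2)^2+\Big(\frac\alpha\lambda-1\Big)^2\le1+\frac{16\pi^2(\lambda-1)}{\lambda^2\ell^2}. \tag{3.3}$$
*For the ordinary Fisher divergence, this condition is*
$$1\le\lambda\le1+\frac{16\pi^2}{\ell^2}.$$

**Remark 3.5 (What excess noise gains).** For $\ell=\infty$, the contracting orders form the interval with endpoints
$$\alpha_\pm=\frac{\lambda\big(2\lambda+1\pm\sqrt{4\lambda-3}\big)}{\lambda^2+1}.$$
Orders in $(2,3]$ require excess noise. Order $3$ requires exactly $\lambda=3$, just as order $1$ requires exactly $\lambda=1$. Since $h_t$ stays within the range of $h_0$, comparing $\mathcal F$ with $\mathcal F_{\alpha_-}$ also gives $\mathcal F(t)\le e^{(\alpha_--1)\ell}e^{-2mt}\mathcal F(0)$ for every finite $\ell$ and every $\lambda\ge1$.

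**Underdamped: no tolerance.** The critically damped model is $dZ_s=MZ_s\,ds+\sqrt2\,G^{1/2}dW_s$ on $\mathbb R^{2d}$, with
$$M=\begin{pmatrix}0&I_d\\-I_d&-2I_d\end{pmatrix},\qquad G=\begin{pmatrix}0&0\\0&2I_d\end{pmatrix}.$$
Its samplers are $dY_t=[-MY_t+(1+\lambda)G\nabla\log q_t(Y_t)]\,dt+\sqrt{2\lambda}\,G^{1/2}dW_t$. For a constant matrix $P\succ0$, set $\mathcal F_{\Phi,P}=\int q\,w(h)\,\nabla h^\top P\nabla h$. Chen, Jiang and Wang (2026) prove that this contracts for $\lambda=1$, $w(h)=1/h$ and a suitable $P$.

**Proposition 3.6 (Underdamped rigidity).** *Let $\lambda\ne1$. For every $\Phi$, $P$, $J$ and $K$, there are Gaussian phase-space data, a horizon $T$ and an $h_0$ valued in $J$ such that $\mathcal F_{\Phi,P}(p_t\|q_t)>e^{Kt}\mathcal F_{\Phi,P}(p_0\|q_0)$ at some $t$.*

The data in this example may have correlated position and velocity.

## 4 Amplification beyond the threshold

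We return to the overdamped model and allow arbitrary initializations. At $\lambda=1$, contraction gives $\int_0^T\mathcal F(t)\,dt\le\mathcal F(0)/(2m)$. For $\lambda>1$ and $L$-Lipschitz scores, (2.4) gives only $\mathcal F(t)\le e^{2(\varepsilon L-m)t}\mathcal F(0)$. The next theorem shows that this exponential growth cannot be sustained.

**Theorem 4.1 (Polynomial amplification).** *Let $\lambda>1$ and $L>0$. Suppose $\nabla^2\log q_t\preceq LI_d$ for $t\le1/(2L)$. Then, for every $p_0$,*
$$\int_0^T\mathcal F(t)\,dt\le\frac{1+\lambda}{4m}\Big[e\Big(1+\frac Lm\Big)\Big]^{\lambda-1}\mathcal F(0).$$

**Theorem 4.2 (The exponent is sharp).** *Take the OU model with $\lambda>1$, $L\ge1$ and $p_0=N(0,I_d)$. Put $\Theta_t=1+L(1-e^{-2t})$. With suprema over sub-Gaussian data whose scores are $L$-Lipschitz at all times,*
$$\sup\frac{\mathcal F(t)}{\mathcal F(0)}\ge e^{-2t}\,\Theta_t^{\lambda-1}\quad(0<t<T),\qquad \sup\frac{\int_0^T\mathcal F(t)\,dt}{\mathcal F(0)}\ge\frac{1-e^{-2T}}{2\lambda}\,\Theta_T^{\lambda-1}.$$

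**Remark 4.3 (Shape of the bounds).** For $T\ge1$, the two integrated bounds agree up to a factor depending only on $\lambda$. Letting $L\to\infty$ shows that no data-free inequality $\mathcal F(t)\le C\mathcal F(0)$ holds, even at a fixed time and from the standard initialization.

If the Hessian bound holds at all times, then (2.4) gives $\mathcal F(t)\le2Le^{\lambda-1}\int_{t-1/(2L)}^t\mathcal F$ for $t\ge1/(2L)$. The worst amplification at a fixed time therefore lies between the orders $L^{\lambda-1}$ and $L^\lambda$. We do not determine its exact order.

## 5 Conclusion

Data-free contraction of the ordinary Fisher divergence belongs to exact time reversal. In the overdamped model, excess noise moves the range of contracting orders away from $\alpha=1$. The ordinary divergence then keeps its guarantee only for sufficiently warm starts. From a cold start it can grow, but only polynomially in the Lipschitz constant of the score. In the underdamped model, any change of the noise level removes the guarantee.

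The exact fixed-time exponent in Remark 4.3 remains open, as does a version of the criterion for discretized samplers.

## Standing conventions for the appendices

*Regularity.* Call $h_0$ *regular* if it is smooth, has bounded derivatives, and takes values in a compact subset of $J$. (In Appendix C, $J=(0,\infty)$.) Equation (2.2) is the Kolmogorov equation of a diffusion whose drift has bounded derivatives. A regular $h_0$ therefore gives a regular $h_t$, with values in $[\inf h_0,\sup h_0]$. Since $u_t$ and $\nabla U$ grow at most linearly and $q_t$ has a second moment, the integrations by parts below are justified.

It suffices to prove Theorems 3.2(i) and 4.1 for regular $h_0$. Indeed, truncating a general $h_0$, making it constant near infinity and mollifying gives regular approximations in $L^1(q_0)$ whose divergences converge to that of $h_0$. The map $h_0\mapsto h_t$ is a contraction from $L^1(q_0)$ to $L^1(q_t)$, and $\mathcal F_\Phi$ is lower semicontinuous. The change of total mass is harmless, because the first theorem does not use normalization and the second is homogeneous.

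*Dimension.* The overdamped examples are built for $d=1$. Taking products with $N(0,I_{d-1})$ extends them to every $d$.

## A Proofs for Section 2

**Proof of Lemma 2.3.** We treat both models together. Consider a forward process $dZ=b(Z)\,ds+\sqrt2\,G^{1/2}dW$, and put $v=-b+G\nabla\log q_t$. The marginals and the sampler satisfy
$$\partial_tq_t=-\nabla\cdot(q_tv),\qquad\partial_tp_t=-\nabla\cdot(p_tv)+\lambda\nabla\cdot(q_tG\nabla h_t).$$
Substituting $p_t=h_tq_t$ gives
$$\partial_th_t=(b+\varepsilon G\nabla\log q_t)\cdot\nabla h_t+\lambda\operatorname{tr}(G\nabla^2h_t). \tag{A.1}$$
For $b=-\nabla U$ and $G=I_d$, this is (2.2). ∎

**Proof of Proposition 2.4.** Let $\mathsf D=\partial_t-\mathcal L$. Since $\partial_tq_t=-\mathcal L^*q_t$, we have $\frac d{dt}\int q_tf_t=\int q_t\,\mathsf Df_t$. By (2.2), $\mathsf Dh=\varepsilon B$. The chain rule and Bochner's formula give
$$\mathsf D\,w(h)=\varepsilon w'B-w''\Gamma,\qquad \mathsf D\Gamma=2\varepsilon\nabla h\cdot\nabla B-2\|S\|_{\mathrm F}^2-2\nabla h^\top\nabla^2U\nabla h .$$
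The product rule reads
$$\mathsf D(w\Gamma)=\Gamma\,\mathsf Dw+w\,\mathsf D\Gamma-4w'\,\nabla h^\top S\nabla h .$$
Integration by parts gives $\int qw\,\nabla h\cdot\nabla B=-\int qw\,B(B+a\Gamma)$. The terms containing $\varepsilon$ therefore add up to $-\varepsilon\int qw\,B(2B+a\Gamma)$. Inserting $w'=aw$ and $w''=(a^2+a')w$ in the other terms yields (2.6). ∎

## B Proofs for Section 3: the contraction criterion

The idea is to integrate over the values of $h$ rather than over space. This turns $\mathcal R$ into a one-dimensional quadratic form, up to nonnegative terms. A suitable one-dimensional profile makes those terms vanish.

### B.1 Completing the square

Let $\varepsilon\ge0$ and $n=1+4\varepsilon$. On $\{\Gamma>0\}$, define
$$\xi=\frac{\nabla h^\top S\nabla h}{\Gamma^2},\qquad\zeta=\frac B\Gamma,\qquad y=a+\zeta+2\xi,\qquad d\mu=q\,w\,\Gamma^2\,dx .$$

**Lemma B.1.** *We have $\mathcal R\ge\int\Pi\,d\mu$, where*
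$$n\Pi=2\varepsilon y^2-\frac V2+5\varepsilon(ay+a')+2\Big[n(\xi+a)-2\varepsilon\Big(y+\frac54a\Big)\Big]^2. \tag{B.1}$$
*If $d=1$, the two integrands agree on $\{\Gamma>0\}$. Moreover, if $h$ is regular and $\kappa$ is smooth near the closure of its range, then*
$$\int\big(\kappa(h)\,y+\kappa'(h)\big)\,d\mu=0. \tag{B.2}$$

*Proof.* On $\{\Gamma=0\}$, the bracket in (2.5) equals $2\|S\|_{\mathrm F}^2+2\varepsilon B^2\ge0$. Elsewhere $\|S\|_{\mathrm F}^2\ge\xi^2\Gamma^2$, with equality if $d=1$. There the bracket is at least $\Gamma^2\Pi$, where
$$\Pi=2\xi^2+4a\xi+a^2+a'+\varepsilon\zeta(2\zeta+a).$$
Put $\xi_1=\xi+a$ and $\zeta_1=\zeta+a/4$. Then
$$\Pi=2(\xi_1^2+\varepsilon\zeta_1^2)+a'-\Big(1+\frac\varepsilon8\Big)a^2,\qquad n(\xi_1^2+\varepsilon\zeta_1^2)=\varepsilon(\zeta_1+2\xi_1)^2+(\xi_1-2\varepsilon\zeta_1)^2 .$$
Here $\zeta_1+2\xi_1=y+\frac54a$, and $\xi_1-2\varepsilon\zeta_1$ is the bracket in (B.1). Expand $2\varepsilon(y+\frac54a)^2$ and set aside $2\varepsilon y^2+5\varepsilon(ay+a')$. The remaining coefficient of $a'$ is $n-5\varepsilon=2-\lambda$. The coefficient of $a^2$ is
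$$\frac{25}8\varepsilon-n\Big(1+\frac\varepsilon8\Big)=-\frac{\lambda^2+1}2 .$$
These two terms make up $-V/2$, which proves (B.1).

Identity (B.2) follows by integrating $\nabla\cdot\big(qw\kappa(h)\Gamma\nabla h\big)=qw\Gamma^2(\kappa y+\kappa')$. ∎

### B.2 Proof of Theorem 3.2(i)

Lemma B.1, with $\kappa=a$ in (B.2), gives
$$2n\,\mathcal R\ge\int(4\varepsilon y^2-V)\,d\mu. \tag{B.3}$$
If $\varepsilon=0$, then (3.1) means $V\le0$ on $J$, and so $\mathcal R\ge0$.

Let $\varepsilon>0$. Choose an open interval $J'$, with compact closure in $J$, that contains $[\inf h_0,\sup h_0]$. Let $\phi>0$ be the first Dirichlet eigenfunction of $-16\varepsilon\,\partial^2-V$ on $J'$. By (3.1) its eigenvalue is nonnegative, so $-16\varepsilon\phi''/\phi\ge V$.

Take $\kappa=2\phi'/\phi$. From $y^2\ge2\kappa y-\kappa^2$ and (B.2),
$$\int y^2\,d\mu\ge\int(-2\kappa'-\kappa^2)\,d\mu=-4\int\frac{\phi''}{\phi}\,d\mu\ge\frac1{4\varepsilon}\int V\,d\mu .$$
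Hence $\mathcal R\ge0$ by (B.3). Now (2.6) gives $\frac d{dt}\mathcal F_\Phi\le-2m\mathcal F_\Phi$, and (3.2) follows. ∎

### B.3 Proof of Theorem 3.2(ii) for $\lambda\ge1$

Suppose (3.1) fails for some test function. Choose an open interval $J'\ni1$, with compact closure in $J$, containing its support. Mollify the absolute value of the test function and add a small multiple of a sine arch on $J'$. This gives a function $\phi$ that is smooth on $\bar J'$, is positive inside, has simple zeros at both ends, and satisfies
$$E:=\int_{J'}\big(16\varepsilon(\phi')^2-V\phi^2\big)<0 .$$

**Step 1: a singular profile.** On $J'$, put $z=\phi^2$ and
$$\psi=z^{2\varepsilon/n}\,w^{5\varepsilon/(2n)-1}.$$
At distance $\delta$ from an end of $J'$, we have $\psi\asymp\delta^{1-1/n}$, so $1/\psi$ is integrable. Hence $h_x=\psi(h)$ defines a diffeomorphism $h$ from a bounded interval $(0,x_1)$ onto $J'$. Set $q=\big(z/(w\psi^3)\big)\circ h$.

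With primes denoting derivatives in $h$,
$$\xi=\frac{\psi'}\psi,\qquad\zeta=(\log(q\psi))',\qquad y=\frac{z'}z,\qquad d\mu=z\,dh .$$
Our choice of $\psi$ makes the last bracket in (B.1) vanish. Integrating over $(0,x_1)$ therefore gives
$$n\,\mathcal R(q,h)=\int_{J'}\Big(2\varepsilon\frac{(z')^2}z-\frac{Vz}2+5\varepsilon(az)'\Big)dh=\frac E2<0 .$$

**Step 2: smoothing the ends.** As $x\downarrow0$, we have $h-\inf J'\asymp x^n$, and so
$$h_x\asymp x^{n-1},\qquad h_{xx}=O(x^{n-2}),\qquad q\asymp x^{3-n},\qquad q_x/q=O(1/x).$$
The integrand of $\mathcal R$ is thus $O(x^{n-1})$. The same estimates hold at $x_1$.

For small $\eta>0$, choose a smooth nondecreasing $\chi:\mathbb R\to[\eta,x_1-\eta]$ that is the identity on $[2\eta,x_1-2\eta]$ and is constant on each side of $(0,x_1)$. We may take $\chi'=O(1)$ and $\chi''=O(1/\eta)$. Put $\tilde h=h\circ\chi$ and $\tilde q=q\circ\chi$.

On the two end intervals of length $2\eta$, the new integrand is $O(\eta^{n-1})$. Outside $[0,x_1]$ it vanishes. So $\mathcal R$ changes by $O(\eta^n)$. Fix $\eta$ so small that $\mathcal R(\tilde q,\tilde h)<0$ and $\tilde h(0)<1<\tilde h(x_1)$.

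Multiply $\tilde q$ by a smooth compactly supported cutoff equal to one near $[0,x_1]$. This does not change $\mathcal R$. By lengthening one side of the cutoff and then normalizing, we can arrange $\int\tilde q=\int\tilde q\tilde h=1$.

**Step 3: realizing the profile.** For $R>0$, let the data be $e^TRZ$ with $Z\sim\tilde q$. Then $q_0(x)=R^{-1}\tilde q_\sigma(x/R)$, where
$$\tilde q_\sigma=\tilde q*N(0,\sigma^2),\qquad\sigma^2=(1-e^{-2T})/R^2 .$$
Put $h_0(x)=\tilde h(x/R)/\int\tilde q_\sigma\tilde h$. As $\sigma\to0$, we have $\tilde q_\sigma\to\tilde q$ in $C^1$, and the normalizing constant tends to one. So $h_0$ is eventually regular, and
$$R^4\,\mathcal R(q_0,h_0)\to\mathcal R(\tilde q,\tilde h)<0,\qquad R^2\,\mathcal F_\Phi(p_0\|q_0)\to\int\tilde q\,w(\tilde h)\,\tilde h_x^2>0 .$$
In the OU model, (2.6) reads $\frac d{dt}\log\mathcal F_\Phi=-2-\mathcal R/\mathcal F_\Phi$.

For fixed $T$, let $R\to\infty$. Then $\sigma\to0$, and this derivative eventually exceeds $-2$ at $t=0$, so (3.2) fails. For the second claim, take $T=R^3$ and let $R\to0$. Again $\sigma\to0$, and now the derivative at $t=0$ tends to $+\infty$. ∎

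### B.4 Gaussian examples

**Proof of Theorem 3.2(ii) for $\lambda<1$, and of Proposition 3.6.** The OU model is the linear model with $M=-1$ and $G=P=1$, so we treat both cases together. Take centered Gaussian data, and let $Q_t$ be the precision matrix of $q_t$. If $\dot c_t=(M^\top-\varepsilon Q_tG)c_t$, then
$$h_t(z)=1+\eta\exp\Big(-\lambda\eta^2\int_0^tc_r^\top Gc_r\,dr\Big)\sin(\eta\,c_t\cdot z)$$
solves (A.1) and has mean one under $q_t$. As $\eta\to0$, its values lie in $J$, and
$$\eta^{-4}\mathcal F_{\Phi,P}(p_t\|q_t)\to w(1)\,c_t^\top Pc_t .$$
It therefore suffices to examine, at $t=0$,
$$\frac d{dt}\,c_t^\top Pc_t=2c_t^\top PM^\top c_t-2\varepsilon\,(Pc_t)^\top Q_t\,(Gc_t). \tag{B.4}$$

In the OU model with $\lambda<1$, the logarithmic derivative is $-2+2(1-\lambda)Q_0>-2$. It is arbitrarily large for narrow data and small $T$.

In the underdamped model, choose $c_0$ such that $Gc_0\neq0$ and $Pc_0$ has a nonzero position part. These two vectors are linearly independent. Hence there is a vector $\omega$ with $\omega\cdot Pc_0=1$ and $\omega\cdot Gc_0=-\operatorname{sgn}\varepsilon$. Give the data the precision matrix $I_{2d}+R\,\omega\omega^\top$. As $T\to0$, the value of (B.4) at $t=0$ tends to $2|\varepsilon|R+C$, with $C$ independent of $R$. Taking $R$ large completes the proof. ∎

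### B.5 Proof of Corollary 3.4

For $w(h)=h^{\alpha-2}$, we have $a=(\alpha-2)/h$ and
$$V=\frac{\Lambda+4\varepsilon}{h^2},\qquad\Lambda=\lambda^2\Big[(\alpha-2)^2+\Big(\frac\alpha\lambda-1\Big)^2-1\Big].$$
The substitution $\phi(h)=\sqrt h\,f(\log h)$ gives
$$\int\frac{\phi^2}{h^2}=\int f^2,\qquad\int(\phi')^2=\int\Big((f')^2+\frac{f^2}4\Big).$$
So (3.1) becomes $\Lambda\int f^2\le16\varepsilon\int(f')^2$ on the interval $\log J$. If this interval has length $\ell$, Wirtinger's inequality shows that the condition is equivalent to $\Lambda\le16\pi^2\varepsilon/\ell^2$. This is (3.3).

Every nonconstant $h_0$ has $\inf h_0<1<\sup h_0$, so Theorem 3.2 gives both directions. For $\alpha=1$, we have $\Lambda=\varepsilon^2$. ∎

## C Proofs for Section 4: amplification

Read backward in time, the laws $p_t$ are those of the forward diffusion with an added control. Postponing that control leaves the endpoint unchanged but alters its entropy cost. This limits how fast $\mathcal F$ can grow.

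Set $k=(1+\lambda)/2$ and $\tau(t)=(1-e^{-2mt})/(2m)$. Define $D$ by $D(\tau(t))=\int_0^t\mathcal F(r)\,dr$.

### C.1 Postponing the control

**Lemma C.1.** *Let $t_1<T$ and $\theta_1=\tau(t_1)$. Let $\varphi$ be an increasing, bi-Lipschitz, piecewise $C^1$ bijection of $[0,\theta_1]$ with $\varphi(\theta)\le\theta$. Then*
$$\lambda D(\theta_1)\le k^2\int_0^{\theta_1}\frac{D'(\theta)}{\varphi'(\theta)}\,d\theta .$$

*Proof.* Use the time $s=t_1-t$. Since $pu=\nabla p-pg$, the Fokker–Planck equation of (2.1) becomes
$$\partial_sp=\Delta p+\nabla\cdot\big(p(\nabla U-2kg)\big).$$
The field $g$ is bounded and Lipschitz. Hence $p_{t_1-s}$ is the law of the solution of
$$dX_s=(-\nabla U(X_s)+\beta_s)\,ds+\sqrt2\,dW_s,\qquad\beta_s=2k\,g_{t_1-s}(X_s),\qquad X_0\sim p_{t_1}.$$

Define $\sigma$ by $\tau(t_1-\sigma(s))=\varphi(\tau(t_1-s))$. Then $\sigma(s)\ge s$ and
$$e^{2m(\sigma(s)-s)}\sigma'(s)=\varphi'(\tau(t_1-s)).$$
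Define a process $c$ by $c_{\sigma(s)}=e^{-m(\sigma(s)-s)}\|\beta_s\|/\sigma'(s)$. It is bounded, and it is adapted because $\sigma(s)\ge s$. Changing variables gives, for every $s_0\in[0,t_1]$,
$$\int_{s_0}^{t_1}e^{ms}c_s\,ds\ge\int_{s_0}^{t_1}e^{ms}\|\beta_s\|\,ds,\qquad\frac14\,\mathbb E\int_0^{t_1}c_s^2\,ds=k^2\int_0^{\theta_1}\frac{D'}{\varphi'}\,d\theta. \tag{C.1}$$

Fix $\eta>0$. Let $\tilde X$ have the same starting point and Brownian motion as $X$, with $\beta_s$ replaced by the control
$$c_s\,\frac{X_s-\tilde X_s}{\max(\|X_s-\tilde X_s\|,\eta)} .$$
Whenever $\delta_s=\|X_s-\tilde X_s\|$ exceeds $\eta$, strong convexity gives $\delta_s'\le-m\delta_s+\|\beta_s\|-c_s$. Multiply by $e^{ms}$ and integrate from the last time at which $\delta_s\le\eta$. The first part of (C.1) yields $\delta_{t_1}\le\eta$.

The uncontrolled diffusion carries $q_{t_1}$ to $q_0$ in time $t_1$. Girsanov's theorem, the chain rule for KL and data processing give
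$$\mathrm{KL}\big(\operatorname{Law}(\tilde X_{t_1})\,\|\,q_0\big)\le\mathrm{KL}(p_{t_1}\|q_{t_1})+\frac14\,\mathbb E\int_0^{t_1}c_s^2\,ds .$$
Let $\eta\to0$. By lower semicontinuity, the same bound holds for $\mathrm{KL}(p_0\|q_0)$. Now apply (2.3) and the second part of (C.1). ∎

### C.2 Proof of Theorem 4.1

Let $t_0=1/(2L)$ and $\theta_0=\tau(t_0)$. By (2.4), $\mathcal F(t)\le e^{\lambda-1}e^{-2mt}\mathcal F(0)$ for $t\le t_0$. This proves the theorem if $T\le t_0$. Otherwise it gives
$$D(\theta_0)\le e^{\lambda-1}\theta_0\,\mathcal F(0). \tag{C.2}$$

Fix $\theta_1\in(\theta_0,\tau(T))$. Take $\varphi(\theta)=\theta_1(\theta/\theta_1)^k$ on $[\theta_0,\theta_1]$, and take $\varphi$ linear on $[0,\theta_0]$. Lemma C.1 gives
$$\lambda D(\theta_1)\le k^2\Big(\frac{\theta_1}{\theta_0}\Big)^{k-1}D(\theta_0)+k\int_{\theta_0}^{\theta_1}\Big(\frac{\theta_1}\theta\Big)^{k-1}D'(\theta)\,d\theta .$$
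Integrate by parts and divide by $\lambda-k=k-1>0$. The result is
$$D(\theta_1)\le k\,\theta_1^{k-1}\Psi(\theta_1),\qquad \Psi(\theta_1):=\theta_0^{1-k}D(\theta_0)+\int_{\theta_0}^{\theta_1}\theta^{-k}D(\theta)\,d\theta .$$
Since $\theta_1$ is arbitrary, $\Psi'(\theta)\le k\Psi(\theta)/\theta$. Hence $\Psi(\theta_1)\le(\theta_1/\theta_0)^k\Psi(\theta_0)$. Using $2k-1=\lambda$ and (C.2),
$$D(\theta_1)\le k\Big(\frac{\theta_1}{\theta_0}\Big)^\lambda D(\theta_0)\le k\Big(\frac{e\,\theta_1}{\theta_0}\Big)^{\lambda-1}\theta_1\,\mathcal F(0).$$
Finally, $\theta_1\le1/(2m)$ and $\theta_1/\theta_0\le(1-e^{-m/L})^{-1}\le1+L/m$. Let $\theta_1\uparrow\tau(T)$. ∎

### C.3 Proof of Theorem 4.2

Put $\kappa_t=Le^{-2t}/\Theta_t\le L$. Take $\rho_0\propto e^f$, where $f\in C^{1,1}$ is even, $f(0)=0$, $f''=\kappa_T$ on $[-R,R]$, and $f''=-1$ elsewhere. This law is sub-Gaussian.

**Step 1: the scores.** Write $s=T-t$ and $v=e^{2s}-1$. The law of $X_0$ given $X_s=x$ has density proportional to
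$$y\mapsto\exp\big(f(y)-(y-e^sx)^2/(2v)\big).$$
The second derivative of its potential lies between $1/v-\kappa_T>0$ and $1/v+1$. Its central moments are therefore bounded uniformly in $x$, which gives Assumption 2.2.

By the Cramér–Rao and Brascamp–Lieb inequalities, its variance lies between $v/(1+v)$ and $v/(1-\kappa_Tv)$. Tweedie's formula $u_t'=(1+v)(\mathrm{Var}/v^2-1/v)$ then gives
$$-1\le u_t'\le\frac{(1+v)\kappa_T}{1-\kappa_Tv}=\kappa_t .$$
So the scores are $L$-Lipschitz, and $u_t(0)=0$. As $R\to\infty$, dominated convergence in the posterior shows that $u_t(x)\to\kappa_tx$.

**Step 2: the limiting sampler.** Start from $N(x_0,1)$. The drifts are uniformly Lipschitz, vanish at the origin and converge pointwise. By Gronwall's inequality, the sampler converges in $L^2$ to the solution of
$$dY_t=(1+2k\kappa_t)Y_t\,dt+\sqrt{2\lambda}\,dW_t .$$
Since $2\int_0^t\kappa_r\,dr=\log\Theta_t$, the mean of this solution is $x_0e^t\Theta_t^k$.

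Whenever $\mathcal F(t)<\infty$, we have $\mathbb E_{p_t}g_t=-\mathbb E_{p_t}u_t$. Hence $\mathcal F(t)\ge(\mathbb E_{p_t}u_t)^2$, and
$$\liminf_{R\to\infty}\mathcal F(t)\ge L^2x_0^2\,e^{-2t}\,\Theta_t^{\lambda-1},\qquad\lim_{R\to\infty}\mathcal F(0)=L^2x_0^2+(1+L)^2 .$$
Letting $x_0\to\infty$ gives the first bound. The second follows from Fatou's lemma and
$$\int_0^Te^{-2t}\Theta_t^{\lambda-1}dt=\frac{\Theta_T^\lambda-1}{2\lambda L}\ge\frac{1-e^{-2T}}{2\lambda}\,\Theta_T^{\lambda-1}.$$

**Step 3: the standard initialization.** Translating the data by $-e^Tx_0$ and the initial law by $-x_0$ translates both $q_t$ and $p_t$ by $-e^tx_0$. This leaves every $\mathcal F(t)$ unchanged and makes $p_0=N(0,1)$. ∎
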